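\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\def\C{{\mathbb{C}}}
\def\F{{\mathbb{F}}}
\def\ii{{\mathrm{i}}}
\newcommand{\norm}[1]{{\left\|{#1}\right\|}}
\newcommand{\scal}[1]{{\left\langle{#1}\right\rangle}}
\newenvironment{definition}{\vskip3pt\noindent\textbf{Definition.}\ }{\vskip3pt}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}

\title[Sharpness of the uncertainty principle for unbiased bases]{On the sharpness of the uncertainty principle for unbiased bases in every large dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For two unbiased bases of $\C^d$, sets of $s$ and $t$ coordinates form an annihilating pair when $st<d$. For the standard and Fourier bases in prime dimension, Tao showed that $s+t\le d$ is enough. We prove that in no large dimension does such a gain extend to all unbiased bases. For every large $d$ and all $s,t\le d$ with $st\ge d+Cd^{5/6}$, we construct two unbiased bases and a non-zero vector with at most $s$ non-zero coordinates in the first and at most $t$ in the second. When $s,t$ are multiples of $4$ between $\sqrt d/2$ and $2\sqrt d$, the exact condition $st\ge d$ suffices. We deduce the best constant in the Ghobber--Jaming inequality for unbiased bases, exactly for such $s,t$ and asymptotically whenever $st/d$ stays below and away from $1$.
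\end{abstract}

\maketitle

\section{Introduction}

This paper asks how far the uncertainty principle of Ghobber and Jaming \cite{GJ} can be improved for unbiased bases when the dimension is prescribed. The classical extremal vectors come from subgroups, and so from divisors of the dimension. When there are no divisors, the Fourier basis obeys a much stronger principle. We show that this gain is due to the Fourier basis and not to the dimension.

\subsection{Main results}
Two orthonormal bases $\Phi,\Psi$ of $\C^d$ are \emph{unbiased} if $|\scal{\Phi_j,\Psi_k}|=d^{-1/2}$ for all $j,k$. The matrix $H$ that turns $\Phi$-coordinates into $\Psi$-coordinates is then a \emph{complex Hadamard matrix}: it is unitary and its entries have modulus $d^{-1/2}$. Every such matrix arises in this way. We write $\norm{a}_{\ell^2(\Phi,E)}$ for the $\ell^2$ norm of the $\Phi$-coordinates of $a$ with index in $E$.

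\begin{definition}
A pair $(S,\Sigma)$ of sets of indices is \emph{annihilating} if no non-zero vector has its $\Phi$-coordinates supported in $S$ and its $\Psi$-coordinates supported in $\Sigma$. For $1\le s,t\le d$, let $C_d(s,t)\le+\infty$ be the least constant such that
$$
\norm{a}_2\le C_d(s,t)\bigl(\norm{a}_{\ell^2(\Phi,S^c)}+\norm{a}_{\ell^2(\Psi,\Sigma^c)}\bigr)
$$
for all unbiased bases $\Phi,\Psi$ of $\C^d$, all sets with $|S|=s$, $|\Sigma|=t$, and all $a\in\C^d$. It is $+\infty$ exactly when one of these pairs is not annihilating.
\end{definition}

For unbiased bases, \cite[Theorem A]{GJ} states that
\begin{equation}\label{eq:GJ}
C_d(s,t)\le 1+\frac{1}{1-\sqrt{st/d}}\qquad\text{if } st<d.
\end{equation}
Our first result says that the hypothesis $st<d$ is asymptotically sharp, whatever the arithmetic of $d$ and whatever the ratio of $s$ to $t$.

\medskip
\noindent{\bf Theorem A.}
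{\sl There are absolute constants $C,d_0$ with the following property. Let $d\ge d_0$ and let $1\le s,t\le d$ be integers with
$$
st\ge d+Cd^{5/6}.
$$
Then there are two unbiased bases of $\C^d$ and a non-zero vector with at most $s$ non-zero coordinates in the first basis and at most $t$ in the second.}
\medskip

For sizes of order $\sqrt d$ that are multiples of $4$, there is no error term.

\medskip
\noindent{\bf Theorem B.}
{\sl Let $d\ge d_0$ and let $s,t\in[\sqrt d/2,2\sqrt d]$ be multiples of $4$. Then
$$
C_d(s,t)=\Bigl(1-\frac{st}{d}\Bigr)^{-1/2}\quad\text{if }st<d,\qquad C_d(s,t)=+\infty\quad\text{if }st\ge d.
$$
In particular, there are two unbiased bases of $\C^d$ and a non-zero vector with fewer than $\sqrt d+4$ non-zero coordinates in each.}
\medskip

For arbitrary $s,t$ with $st<d$, we obtain $C_d(s,t)^{-2}=1-st/d+O(d^{-1/6})$ in Corollary \ref{cor:const}. Proposition \ref{prop:three} shows that the error term of Theorem A cannot simply be deleted. Our constants $C$ and $d_0$ are very large, and we do not estimate them.

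\subsection{Comparison with existing results}
That $|S||\Sigma|<d$ forces annihilation was proved by Donoho--Stark \cite{DS} for the Fourier basis and by Elad--Bruckstein \cite{EB} for all unbiased bases. Dirac combs show that this is sharp when $s$ divides $d$. Between divisors the Fourier basis does better. For example, if $d=4^n$ and $|S|=3\cdot2^{n-1}$, Meshulam's inequality \cite{Me} gives annihilation whenever $|S||\Sigma|<9d/8$. If $d$ is prime, Tao \cite{Ta} proved annihilation for $|S|+|\Sigma|\le d$, and it is noted in \cite{GJ} that the method behind \eqref{eq:GJ} does not reach this result. Theorem A shows that no method using only unbiasedness and the value of $d$ can do so.

Fiorentino--Weigert \cite{FW} extended Tao's theorem to any two of the standard $d+1$ mutually unbiased bases in prime dimension. It also holds for all unbiased bases when $d=2,3,5$; see De Bi\`evre \cite{DB}, who studies how this property relates to unbiasedness. Bandeira--Lewis--Mixon \cite{BLM} used discretized Gaussians to show that Tao's theorem is not numerically robust. Their vectors are concentrated, but not supported, on small sets.

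Exact examples in prime dimension therefore need other complex Hadamard matrices. Some are known for special primes, such as those of Petrescu \cite{Pe}. The closest to our purpose are the matrices $\alpha M+\beta J$, where $J$ is the all-ones matrix and $M$ is the core of a real Hadamard matrix of order $d+1$; see Sz\"oll\H{o}si \cite{Sz}. If the real matrix is a tensor product of two matrices of orders $s$ and $t$, its combs survive and give examples with $st=d+1$. This only moves the divisibility condition from $d$ to $d+1$. We know of no earlier construction that covers all large dimensions, or all large primes.

Our construction borrows several ideas. Multiplying a sparse unitary matrix by block diagonal Hadamard matrices is in the spirit of Di\c{t}\u{a}'s product \cite{Di} and of Steiner frames \cite{FMT}. The fact that $|\pm a\pm\ii b|$ does not depend on the signs, for real $a,b$, underlies the matrices of \cite{Sz}. Lemma \ref{lem:od} is a classical orthogonal design of Hurwitz--Radon type \cite{GS}, and the distribution of weights in Lemma \ref{lem:fill} resembles spectral tetris \cite{CFMWZ}. What we add is a completion theorem, Theorem \ref{th:complete}, which combines these ideas with no divisibility condition on $d$.

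\subsection{Link with compressive sensing}
By \cite{EB}, a vector has at most one representation with fewer than $\sqrt d$ terms in the union of two unbiased bases. For the standard and Fourier bases in prime dimension, uniqueness persists up to $d/2$ terms. Theorem B gives, in every large dimension, two unbiased bases and a vector that has two representations with fewer than $\sqrt d+4$ terms each. The general threshold is thus optimal up to an additive constant.

\subsection*{Outline of the paper}
Section 2 constructs complex Hadamard matrices with a prescribed part. In Section 3 we choose that part and prove the results stated above. Section 4 contains an open problem.

\section{Complex Hadamard matrices with a prescribed part}

The matrices will have the form $H=AUB^T$. Here $A$ and $B$ are block diagonal, with real Hadamard blocks of order about $\sqrt d$, apart from a small identity block. The matrix $U$ is a direct sum of unitary matrices. It will be arranged so that each entry of $H$ outside a thin border is the sum of one real and one imaginary term.

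\subsection{Further notation}
A \emph{real Hadamard matrix} of order $h$ is an orthogonal matrix with entries $\pm h^{-1/2}$. A \emph{Hadamard order} is a multiple of $4$ for which such a matrix exists.

We fix the group
$$
G=\F_2\times\Gamma\times\Gamma\times\Gamma,\qquad\Gamma=\F_2^{70},\qquad K=|G|,
$$
and write its elements as $g=(g_0,g_1,g_2,g_3)$. Thus $K$ is an absolute constant. Let $\sigma(g)=(-1)^{g_0}$ and $G^\pm=\{\sigma=\pm1\}$. Let $T_g$ be the matrix of translation by $g$.

Let $G_0$ be a subspace of dimension $52$ of the first copy of $\Gamma$, and split it into two subspaces of dimension $26$. The $4\times4$ matrix $\frac12J-I$ is an orthogonal convolution on $\F_2^2$, with entries $\pm\frac12$ and row sums $1$. Its $13$th tensor power gives a convolution kernel on each half of $G_0$. Let $\Omega_1,\Omega_2$ be the convolutions on $G$ by these kernels, and let $\Omega=\Omega_1\Omega_2$. These three matrices are orthogonal, fix the functions $1$ and $\sigma$, and have kernels supported in $G_0$ and bounded by $2^{-13}$.

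The set
$$
D_0=\{g\in G:\ g_1\in G_0\ \text{ or }\ g_2=0\ \text{ or }\ g_3=0\}
$$
is a union of cosets of $G_0$. Choose five distinct cosets $\gamma_1+G_0,\dots,\gamma_5+G_0$ outside $D_0$, and let $D$ be their union with $D_0$. Then $|D|\le2^{-17}K$.

A $G\times G$ matrix $M$ is \emph{regular} if $|M(x,y)|^2=\omega(x+y)$ for some function $\omega$, called its \emph{profile}. Its \emph{mass} is $\sum_g\omega(g)$, the squared norm of any of its rows or columns. Convolutions are regular.

\begin{definition}
A \emph{layout} of $d$ consists of an integer $1\le r<\sqrt d$, an even integer $k$, Hadamard orders $h_1,\dots,h_k\in[\frac17\sqrt d,\frac7{10}\sqrt d]$ and real numbers $\theta_1,\dots,\theta_k$, such that
\begin{equation}\label{eq:layout}
r+K\sum_{j=1}^kh_j=d,\qquad r+K\sum_{j=1}^kh_j\cos(l\theta_j)=0\quad(1\le l<r).
\end{equation}
The indices $1,\dots,k$ are the \emph{blocks}, and the pairs $(i,j)$ of blocks are the \emph{cells}. We put $w_{ij}=h_ih_j/d$, so that $\frac1{49}\le w_{ij}\le\frac12$.
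\end{definition}

Fix a layout for the rest of this section. A \emph{piece} is a unitary matrix with rows indexed by $\mathcal U\times G$ and columns by $\mathcal V\times G$. Here $\mathcal U,\mathcal V$ are finite sets of \emph{labels}, and each label is assigned to a block. The $G\times G$ submatrix indexed by labels $u,v$ is a \emph{tile}. It lies in the cell $(i,j)$ if $u$ is assigned to $i$ and $v$ to $j$. In a direct sum, the summands always have disjoint labels.

\subsection{The border}
The blocks account for $d-r$ rows and columns. The remaining ones are indexed by
$$
R=\Bigl\{-\frac{r-1}2,\,-\frac{r-3}2,\,\dots,\,\frac{r-1}2\Bigr\}.
$$
We need a simple case of the decomposition of real matrices into orthogonal ones (see \cite{LP}).

\begin{lemma}\label{lem:seven}
If $k$ is even, every real $k\times k$ matrix of norm at most $1$ is a sum of seven orthogonal matrices.
\end{lemma}

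\begin{proof}
By the singular value decomposition, it is enough to treat a diagonal $2\times2$ matrix with entries in $[0,1]$. Write it as $\alpha I+\beta\,\mathrm{diag}(1,-1)$ with $0\le\alpha\le1$ and $|\beta|\le1$. For $|c|\le2$, the matrix $cI$ is a sum of two rotations. Hence each of the last three terms of $I+(\alpha-1)I+\beta\,\mathrm{diag}(1,-1)+0$ is a sum of two orthogonal matrices.
\end{proof}

\begin{lemma}\label{lem:border}
Let $F$ be the $R\times R$ matrix with all entries $d^{-1/2}$, and let
$$
Z\bigl(a,(j,y)\bigr)=\sqrt{h_j/d}\;e^{\ii\sigma(y)a\theta_j}\qquad(a\in R,\ 1\le j\le k,\ y\in G).
$$
There is a unitary matrix
$$
U_0=\begin{pmatrix}F&Z\\ Z^*&E\end{pmatrix}
$$
in which $E$ is a $k\times k$ array of real regular tiles, with profiles supported in $D_0$ and bounded by $\frac1{49}$.
\end{lemma}

We regard $U_0$ as having one row label and one column label in each block.

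\begin{proof}
The $(a,b)$ entry of $ZZ^*$ is $\frac Kd\sum_jh_j\cos((a-b)\theta_j)$. Thus \eqref{eq:layout} says that $ZZ^*=I-F^2$. Also $\norm F=r/\sqrt d<1$. The matrix $W=\binom{F-I}{Z^*}$ satisfies $W^*W=2(I-F)$, so
$$
I-2W(W^*W)^{-1}W^*=\begin{pmatrix}F&Z\\ Z^*&E'\end{pmatrix},\qquad E'=I-Z^*(I-F)^{-1}Z,
$$
is unitary. We will modify $E'$ to get the required supports.

Let $\Pi_+,\Pi_-$ be the orthogonal projections of $\C^G$ onto $\C1$ and $\C\sigma$. Let $Z_+,Z_-$ be the real $r\times k$ matrices with entries $\sqrt{Kh_j/d}\,\cos(a\theta_j)$ and $\sqrt{Kh_j/d}\,\sin(a\theta_j)$. Then
$$
Z=K^{-1/2}\bigl(Z_+\otimes1^T+\ii Z_-\otimes\sigma^T\bigr).
$$
The columns of $Z_+$ are even in $a$, those of $Z_-$ are odd, and $F$ commutes with $a\mapsto-a$. The cross terms in $E'$ therefore vanish, and
$$
E'=E_+\otimes\Pi_++E_-\otimes\Pi_-+I\otimes(I-\Pi_+-\Pi_-),
$$
where $E_\pm=I-Z_\pm^T(I-F)^{-1}Z_\pm$. These two matrices are real, and have norm at most $1$ since they are compressions of a unitary matrix. The matrix $Z$ vanishes on $\C^k\otimes\{1,\sigma\}^\perp$. We may therefore replace $E'$ by any unitary operator on that subspace.

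For $l=1,2,3$, let $P_l$ be the operator that averages over the $l$th copy of $\Gamma$, and let $Q_\pm=\frac12(I\pm T_{(1,0,0,0)})$. For $p\in\{0,1\}^3$ put
$$
P^p=\prod_{l:\,p_l=1}P_l\prod_{l:\,p_l=0}(I-P_l).
$$
The sixteen operators $Q_\pm P^p$ are orthogonal projections with sum $I$, and $Q_\pm P^{111}=\Pi_\pm$. Put $O_{\pm,111}=E_\pm$. By Lemma \ref{lem:seven}, there are orthogonal matrices $O_{\pm,p}$, $p\ne111$, such that for each sign
\begin{equation}\label{eq:cancel}
\sum_{p\in\{0,1\}^3}(-1)^{p_1+p_2+p_3}O_{\pm,p}=0.
\end{equation}
Define
$$
E=\sum_\pm\sum_{p}O_{\pm,p}\otimes\Omega Q_\pm P^p.
$$
The matrix $\Omega$ commutes with all these projections and fixes $1$ and $\sigma$. So $E$ agrees with $E'$ on $\C^k\otimes\mathrm{span}\{1,\sigma\}$ and is unitary on the orthogonal complement. Hence $U_0$ is unitary.

Now expand the products $P^p$. By \eqref{eq:cancel}, the terms containing $P_1P_2P_3$ cancel. Each tile of $E$ is then a sum of $2(27-8)=38$ terms $c\,\Omega Q_\pm\prod_{l\in L}P_l$, with $c\in[-1,1]$ and $L\ne\{1,2,3\}$. Each term is a real convolution with kernel bounded by $2^{-13}$. This kernel is supported in $\{g_1\in G_0\}$ if $1\notin L$, and in $\{g_l=0\}$ if $l\in\{2,3\}\setminus L$. Since $38\cdot2^{-13}<\frac17$, the lemma follows.
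\end{proof}

\subsection{Filling a cell}

\begin{lemma}\label{lem:od}
A probability distribution on $G$ whose support is affinely independent over $\F_2$ is the profile of a regular orthogonal matrix.
\end{lemma}

\begin{proof}
Let the distribution give weight $c_l^2$ to $x_l$, for $1\le l\le n$. Choose characters $\chi_1,\dots,\chi_n$ of $G$ one after the other so that
$$
\chi_m(x_l+x_m)=-\chi_l(x_l+x_m)\qquad(l<m).
$$
This is possible because the vectors $x_l+x_m$, $l<m$, are linearly independent. Let $M_l$ be the signed permutation matrix with $M_l(x,x+x_l)=\chi_l(x)$. For $l\ne m$, the $(x,x')$ entry of $M_lM_m^T$ is $\chi_l(x)\chi_m(x')$ if $x+x'=x_l+x_m$, and $0$ otherwise. In the first case, its product with the $(x',x)$ entry is $(\chi_l\chi_m)(x_l+x_m)=-1$. Thus $M_lM_m^T$ is antisymmetric, and $\sum_lc_lM_l$ is orthogonal.
\end{proof}

\begin{lemma}\label{lem:fill}
Let $\frac1{49}\le w\le\frac12$. Let $\rho:G\to[0,w]$ be equal to $w$ outside $D$, and assume that $n=\sum_g\rho(g)$ is an integer. Then there are regular orthogonal matrices $O_1,\dots,O_n$ with profiles $\mu_1,\dots,\mu_n$ such that $\sum_l\mu_l=\rho$ and, for each $g\in G$:
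\begin{enumerate}
\item[(i)] $\mu_l(g)\ne0$ for at most one odd $l$ and at most one even $l$;
\item[(ii)] if $g\in D$, then $\mu_l(g)=0$ for all even $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $G_0$ with the field of order $2^{52}$. Order it cyclically as $0,1,\alpha,\dots,\alpha^{2^{52}-2}$, where $\alpha$ is a primitive element. Any $52$ consecutive powers of $\alpha$ are linearly independent, so any $52$ consecutive terms of this cycle are affinely independent.

Fix a linear projection of $G$ onto $G_0$. List $G\setminus D$ one coset of $G_0$ at a time, with the cosets in $G^+$ first, so that within each coset the projections run through the above order. Any $52$ consecutive elements of the list are then affinely independent. Represent the elements of the list by consecutive intervals $I_g$ of length $w$. They fill a segment $\Lambda$. The parts of $\Lambda$ that come from $G^+$ and from $G^-$ both have length at least $w(K/2-|D|)\ge2|D|$. In particular $n\ge4|D|$.

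Attach the elements of $D\cap G^-$ to distinct odd indices among the first $2|D|$ elements of $\{1,\dots,n\}$. Attach those of $D\cap G^+$ to distinct odd indices among the last $2|D|$. Cut $\Lambda$ into consecutive intervals $J_1,\dots,J_n$, where $J_l$ has length $1-\rho(g)$ if $g$ is attached to $l$, and length $1$ if nothing is attached. These lengths add up to that of $\Lambda$. For $g\notin D$, let $\mu_l(g)$ be the length of $I_g\cap J_l$. For $g\in D$, let $\mu_l(g)=\rho(g)$ if $g$ is attached to $l$, and $0$ otherwise.

The $\mu_l$ are probability distributions with sum $\rho$, and (ii) holds. Each $J_l$ has length at least $1-w\ge w$. So $I_g$ overlaps at most two of them, which are consecutive, and (i) follows.

Finally, $J_l$ overlaps at most $50$ of the $I_g$, and the corresponding $g$ are affinely independent. If a point is attached to $l$, then these $g$ all lie in one of the affine hyperplanes $G^\pm$, while the attached point lies in the other. So the support of $\mu_l$ is affinely independent, and Lemma \ref{lem:od} applies.
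\end{proof}

\subsection{The completion theorem}

\begin{theorem}\label{th:complete}
Fix a layout of $d$ and let $U_0$ be as in Lemma \ref{lem:border}. Let $U_1$ be a piece, possibly empty, with at most one non-zero tile in each cell $(i,j)$. Assume that this tile is real and regular, with profile supported in $\gamma_5+G_0$ and bounded by $w_{ij}$. Then there is a piece $U_2$ such that $U=U_0\oplus U_1\oplus U_2$ has the following properties.
\begin{enumerate}
\item[(a)] Each block $j$ has exactly $h_j$ row labels and $h_j$ column labels.
\item[(b)] Let $A_j$ and $B_j$ be any real Hadamard matrices of order $h_j$, with columns indexed by the row labels and by the column labels of block $j$, respectively. Put
$$
A=I_R\oplus\bigoplus_j(A_j\otimes I_G),\qquad B=I_R\oplus\bigoplus_j(B_j\otimes I_G).
$$
Then $H=AUB^T$ is a complex Hadamard matrix of order $d$.
\end{enumerate}
\end{theorem}

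\begin{proof}
We want the profiles in the cell $(i,j)$ to add up to the constant $w_{ij}$. Let $m_{ij}$ be the total mass of the tiles of $U_0\oplus U_1$ in this cell. The missing mass is $\Delta_{ij}=Kw_{ij}-m_{ij}$. We first make it an integer.

Fix $x\in G$, and add the squared norms of the rows $(u,x)$ of $U_0\oplus U_1$ over the row labels $u$ of block $i$. The sum is the number of these labels, and it equals $rh_i/d+\sum_jm_{ij}$. On the other hand, by \eqref{eq:layout},
\begin{equation}\label{eq:count}
\frac{rh_i}d+\sum_jKw_{ij}=h_i.
\end{equation}
So the row sums of $\Delta$ are integers. The same holds for its column sums.

For $0\le i,j\le k$, let $\tau_{ij}$ be the fractional part of $\sum_{i'\le i,\,j'\le j}\Delta_{i'j'}$. It vanishes if $i$ or $j$ belongs to $\{0,k\}$. For $1\le i,j<k$, add the piece
$$
\begin{pmatrix}\sqrt{\tau_{ij}}&\sqrt{1-\tau_{ij}}\\-\sqrt{1-\tau_{ij}}&\sqrt{\tau_{ij}}\end{pmatrix}\otimes\Omega T_\gamma,
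$$
with row labels in the blocks $i,i+1$ and column labels in the blocks $j,j+1$. Here $\gamma$ is $\gamma_1,\gamma_2,\gamma_3$ or $\gamma_4$, according to the class of $(i,j)$ modulo $2$. The cell $(i,j)$ receives at most four new tiles, whose profiles lie on distinct cosets. Modulo $1$, their total mass is
$$
\tau_{ij}-\tau_{i-1,j}-\tau_{i,j-1}+\tau_{i-1,j-1}\equiv\Delta_{ij}.
$$

At this stage all tiles in the cell $(i,j)$ are real. Their profiles are bounded by $w_{ij}$ and have disjoint supports contained in $D$. Let $\rho$ be $w_{ij}$ minus the sum of these profiles. We have just shown that $\sum_g\rho(g)$ is an integer, so Lemma \ref{lem:fill} gives matrices $O_1,\dots,O_n$. For each $l$, add a piece with a single tile, placed in the cell $(i,j)$. This tile is $\ii O_l$ if $l$ is odd and $O_l$ if $l$ is even. Doing this in every cell completes the definition of $U_2$.

Now fix a cell $(i,j)$ and $x,y\in G$. Among the $(x,y)$ entries of its tiles, all vanish except possibly one real entry $a$ and one imaginary entry $\ii b$. Moreover $a^2+b^2=w_{ij}$.

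Repeating the count of squared row norms for $U$, we see that the number of row labels of block $i$ is the left side of \eqref{eq:count}. Columns are treated in the same way, and (a) follows.

The matrix $H$ is unitary of order $r+K\sum_jh_j=d$. An entry whose row belongs to $(i,x)$ and whose column belongs to $(j,y)$ equals $(\pm a\pm\ii b)/\sqrt{h_ih_j}$, so its modulus is $d^{-1/2}$. An entry with exactly one index in $R$, the other being in block $j$, is $\pm h_j^{-1/2}$ times a number of modulus $\sqrt{h_j/d}$. The remaining entries are those of $F$. This proves (b).
\end{proof}

\section{Small supports in two unbiased bases}

Let $\kappa_d(s,t)$ be the largest operator norm of a $t\times s$ submatrix of a complex Hadamard matrix of order $d$. It is symmetric in $s,t$ and non-decreasing in each. It equals $1$ exactly when some pair of sizes $s,t$ fails to be annihilating. The Hilbert--Schmidt bound used in \cite{DS,GJ} gives
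\begin{equation}\label{eq:HS}
\kappa_d(s,t)\le\min\bigl(1,\sqrt{st/d}\bigr).
\end{equation}
We also recall a standard fact on the angle between two subspaces.

\begin{lemma}\label{lem:angle}
We have $C_d(s,t)=\bigl(1-\kappa_d(s,t)^2\bigr)^{-1/2}$.
\end{lemma}

\begin{proof}
Fix the bases and the sets. Let $\phi$ be the least angle between the spans of $(\Phi_j)_{j\in S}$ and $(\Psi_j)_{j\in\Sigma}$, so that $\cos\phi$ is the norm of the corresponding submatrix. If a unit vector $a$ makes angles $\alpha,\beta\in[0,\pi/2]$ with these spans, then $\alpha+\beta\ge\phi$. Hence
$$
\norm{a}_{\ell^2(\Phi,S^c)}+\norm{a}_{\ell^2(\Psi,\Sigma^c)}=\sin\alpha+\sin\beta\ge\sin\min(\alpha+\beta,\pi/2)\ge\sin\phi.
$$
Equality holds for a vector with $\alpha=0$ and $\beta=\phi$.
\end{proof}

From now on, unless otherwise stated, $d$ is larger than an absolute constant. All implied constants are absolute.

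\subsection{Existence of layouts}
We use two published results. By Paley's constructions \cite{Pa}, $2(p+1)$ is a Hadamard order for every odd prime $p$. By Matom\"aki--Maynard--Shao \cite{MMS}, for each $\vartheta>11/20$, every large odd integer $m$ is a sum of three primes $p$ with $|p-m/3|\le m^\vartheta$. Taking $m=n/2-3$, we obtain the following.

\begin{lemma}\label{lem:sum}
Every large multiple $n$ of $4$ is a sum of three Hadamard orders in $[0.33n,0.34n]$.
\end{lemma}

\begin{lemma}\label{lem:sizes}
Let $1\le r<\sqrt d$ with $r\equiv d\pmod{4K}$. Consider a list of at most $d^{2/5}$ Hadamard orders in $[\frac17\sqrt d,\frac7{10}\sqrt d]$. One can append three more Hadamard orders in this interval, and $N\ge\sqrt d/K$ copies of a Hadamard order $h\in[0.3\sqrt d,0.4\sqrt d]$, so that the new list has even length and sum $(d-r)/K$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:sum}, applied to $4\lceil\sqrt d/4\rceil$, provides $h$. The amount still to be supplied is a multiple of $4$ and equals $(1-o(1))d/K$. Choose $N$ of the required parity so that, after subtracting $Nh$, the remainder lies in $[3h,5h)$. Then $N\ge\sqrt d/K$. By Lemma \ref{lem:sum}, the remainder is a sum of three Hadamard orders in $[0.99h,1.7h]$.
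\end{proof}

We call the $N$ appended blocks of order $h$ \emph{ordinary} and the other blocks \emph{exceptional}. Let $e$ be the number of exceptional blocks. We always give them the angle $0$. The second condition in \eqref{eq:layout} then becomes
\begin{equation}\label{eq:moments}
\sum_{j\text{ ordinary}}\cos(l\theta_j)=-b\qquad(1\le l<r),
\end{equation}
where $b=h^{-1}\bigl(r/K+\sum_{j\text{ exceptional}}h_j\bigr)$ satisfies $0<b\le3e+1$.

\begin{lemma}\label{lem:angles}
Let $b>0$, and let $r\ge1$ and $n\ge2r(b+1)$ be integers. There are real numbers $\theta_1,\dots,\theta_n$ with $\sum_je^{\ii l\theta_j}=-b$ for $1\le l<r$.
\end{lemma}

\begin{proof}
Splitting the indices into $\lfloor b\rfloor+1$ groups reduces the problem to the case $0<b<1$, $n\ge2r$. Let $p$ be the Taylor polynomial of degree $r-1$ of $(1-z)^{-b}$. Its coefficients are positive and strictly decreasing. By the Enestr\"om--Kakeya theorem, it has no zero in the closed unit disc.

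The function $z^np(1/z)/p(z)$ is holomorphic on that disc, vanishes at $0$ and has modulus $1$ on the circle. Hence $P(z)=p(z)+z^np(1/z)$ has no zero in the open disc. Since $P(z)=z^nP(1/z)$, all its zeros lie on the circle, and $P(z)=\prod_{j=1}^n(1-e^{\ii\theta_j}z)$. Finally, $P(z)=(1-z)^{-b}+O(z^r)$. Comparing the Taylor coefficients of the logarithms gives the result.
\end{proof}

\subsection{When one support is small}
In this case the vector is supported in the border.

\begin{proposition}\label{prop:small}
If $1\le s\le d^{1/6}$, then $\kappa_d(s,t)=1$ for some $t\le d/s+O(s\sqrt d)$.
\end{proposition}

\begin{proof}
Put $Q=4K$. Let $r$ be the integer with $Q(s-1)<r\le Qs$ and $r\equiv d\pmod Q$. Apply Lemma \ref{lem:sizes} to the empty list, so that $e=3$ and $b\le10$. Write $N=n+mQs$ with $22r\le n<22r+Qs$ and $m\ge0$.

Give $n$ ordinary blocks the angles of Lemma \ref{lem:angles}. Give the other ordinary blocks the angles $2\pi\nu/(Qs)$, $0\le\nu<Qs$, each used $m$ times. Since $r\le Qs$, the latter contribute $0$ to \eqref{eq:moments}. We thus have a layout. Let $H$ be given by Theorem \ref{th:complete} with $U_1$ empty.

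The set $R$ contains an arithmetic progression $S$ with $s$ terms and difference $Q$. Let $f$ be its indicator function. Then $Hf=AUf$. By the form of $U_0$, this vector vanishes on all $Kh_j$ coordinates of block $j$ as soon as $\sum_{a\in S}e^{\pm\ii a\theta_j}=0$. For $\theta_j=2\pi\nu/(Qs)$, this holds unless $s$ divides $\nu$. The support of $Hf$ therefore has size at most
$$
r+(n+3)K\sqrt d+mQKh\le O(s\sqrt d)+d/s.\qedhere
$$
\end{proof}

\subsection{When both supports are large}
Now the vector is carried by the piece $U_1$.

\begin{proposition}\label{prop:large}
Let $s\ge d^{1/7}$ and $t_0$ be multiples of $4$, and let $q\ge1$ be a power of $2$. Assume that $qs$ and $t_0$ lie in $[\sqrt d/2,2\sqrt d+4]$. Then
$$
\kappa_d(s,qt_0)=\lambda,\qquad\text{where }\lambda=\min\bigl(1,\sqrt{qst_0/d}\bigr).
$$
\end{proposition}

\begin{proof}
By Lemma \ref{lem:sum}, write $s=s_1+s_2+s_3$ and $t_0=t_1+t_2+t_3$. Consider the list formed by $qs_1,qs_2,qs_3$ and by $q$ copies of each of $t_1,t_2,t_3$. These are Hadamard orders in $[\frac17\sqrt d,\frac7{10}\sqrt d]$, and $q=O(d^{5/14})$. Apply Lemma \ref{lem:sizes} to this list, with $1\le r\le4K$. Since $e=3q+6=o(\sqrt d)$, we have $N\ge2r(b+1)$ and $N\ge3q$. Lemma \ref{lem:angles} solves \eqref{eq:moments}, and we have a layout.

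For $\alpha,\beta\le3$ and $1\le c\le q$, let $j(\beta)$ be the listed block of order $qs_\beta$, and let $i(c,\alpha)$ be the $c$th listed block of order $t_\alpha$. For $\alpha,\beta\in\{4,5,6\}$, choose ordinary blocks $i(c,\alpha)$ and $j(\beta)$ so that both maps $i$ and $j$ are injective.

Define unit vectors of $\mathbb R^3$ by $\xi_\alpha=\sqrt{t_\alpha/t_0}$ and $\eta_\beta=\sqrt{s_\beta/s}$. The contraction $L=\lambda\xi\eta^T$ has the orthogonal dilation
$$
\tilde L=\begin{pmatrix}L&(I-LL^T)^{1/2}\\(I-L^TL)^{1/2}&-L^T\end{pmatrix}.
$$
Let $U_1$ be the direct sum of $q$ copies of
$$
\begin{pmatrix}I_3\otimes I_G&0\\0&I_3\otimes\Omega_1\end{pmatrix}\bigl(\tilde L\otimes T_{\gamma_5}\bigr)\begin{pmatrix}I_3\otimes I_G&0\\0&I_3\otimes\Omega_2\end{pmatrix}.
$$
The $c$th copy has row labels $u_{c\alpha}$, assigned to $i(c,\alpha)$, and column labels $v_{c\beta}$, assigned to $j(\beta)$.

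Each cell contains at most one non-zero tile of $U_1$. It is a real convolution with kernel supported in $\gamma_5+G_0$. If $\alpha>3$ or $\beta>3$, its profile is at most $2^{-26}$. If $\alpha,\beta\le3$, its profile is at most
$$
\lambda^2\frac{t_\alpha s_\beta}{t_0s}\le\frac{t_\alpha\cdot qs_\beta}{d}=w_{i(c,\alpha)j(\beta)}.
$$
So Theorem \ref{th:complete} applies.

Let $W$ be a real Hadamard matrix of order $q$, with columns $W_1,\dots,W_q$. For $\beta\le3$, take for $B_{j(\beta)}$ the tensor product of a real Hadamard matrix of order $s_\beta$ with $W$. Index its columns so that the label $v_{c\beta}$ corresponds to $y_\beta\otimes W_c$, where $y_\beta$ is the first column of the first factor. Choose the other $A_j,B_j$ arbitrarily. Consider the unit vectors
$$
f_0=\sum_{c=1}^q\sum_{\beta=1}^3W_c(1)\,\eta_\beta\,\delta_{(v_{c\beta},0)},\qquad
f_1=\sum_{c=1}^q\sum_{\alpha=1}^3W_c(1)\,\xi_\alpha\,\delta_{(u_{c\alpha},\gamma_5)}.
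$$
They satisfy $\scal{HBf_0,Af_1}=\scal{Uf_0,f_1}=\xi^TL\eta=\lambda$.

Since $\sum_cW_c(1)W_c=\delta_1$, the vector $Bf_0$ consists of the three parts $\eta_\beta\,y_\beta\otimes\delta_1$. Its support has size $s_1+s_2+s_3=s$. The vector $Af_1$ consists of a multiple of one column of each $A_{i(c,\alpha)}$, $\alpha\le3$. Its support has size $qt_0$. Hence $\kappa_d(s,qt_0)\ge\lambda$, and \eqref{eq:HS} gives equality.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem B]
Apply Proposition \ref{prop:large} with $q=1$ and $t_0=t$, and then Lemma \ref{lem:angle}. For the last assertion, take $s=t=4\lceil\sqrt d/4\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem A]
We claim that for every $1\le s\le2\sqrt d$ there is $t'\le d$ with
\begin{equation}\label{eq:claim}
\kappa_d(s,t')=1\qquad\text{and}\qquad st'\le d+Cd^{5/6}.
\end{equation}
For $s\le d^{1/6}$, this follows from Proposition \ref{prop:small}. Otherwise put $s'=4\lfloor s/4\rfloor$. Let $q\ge1$ be the least power of $2$ with $qs'\ge\sqrt d/2$, so that $qs'\le2\sqrt d$. Let $t_0$ be the least multiple of $4$ with $qs't_0\ge d$. Proposition \ref{prop:large} gives $\kappa_d(s',t')=1$ for $t'=qt_0$. Moreover $s't'\le d+4qs'\le d+8\sqrt d$ and $s/s'=1+O(d^{-1/6})$. This proves \eqref{eq:claim}.

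By symmetry and monotonicity of $\kappa_d$, the theorem follows if $\min(s,t)\le2\sqrt d$. In the remaining case it follows from the last assertion of Theorem B.
\end{proof}

\begin{corollary}\label{cor:const}
If $d\ge d_0$ and $st<d$, then
$$
\Bigl(1-\frac{st}d+Cd^{-1/6}\Bigr)^{-1/2}\le C_d(s,t)\le\Bigl(1-\frac{st}d\Bigr)^{-1/2}.
$$
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:HS} and Lemma \ref{lem:angle}. For the lower bound, assume $s\le t$ and take $t'$ as in \eqref{eq:claim}. By \eqref{eq:HS}, $t'>t$. There are a complex Hadamard matrix $H$ and a unit vector $f$ supported on $s$ coordinates such that $Hf$ is supported on $t'$ coordinates. Keeping the $t$ largest of these gives
$$
\kappa_d(s,t)^2\ge\frac t{t'}\ge\frac{st}{d+Cd^{5/6}}\ge\frac{st}d-Cd^{-1/6}.\qedhere
$$
\end{proof}

The condition $st\ge d$ alone does not always produce an example.

\begin{proposition}\label{prop:three}
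For every $d\ge8$ with $d\equiv2\pmod3$, we have $\kappa_d\bigl(3,\frac{d+1}3\bigr)<1$.
\end{proposition}

\begin{proof}
Let $H$ be a complex Hadamard matrix and let $f\ne0$ have at most three non-zero coordinates. If it has at most two, then by \eqref{eq:HS} the vector $Hf$ has at least $d/2>(d+1)/3$.

Suppose it has three, $f_1,f_2,f_3$. A triangle is determined by its side lengths up to reflection. So, up to a common factor, there are at most two unimodular solutions $z$ of $z_1f_1+z_2f_2+z_3f_3=0$. The corresponding $d\times3$ submatrix of $H$ has norm $1$, and each of its rows has squared norm $3/d$. Hence at most $\lfloor d/3\rfloor$ of its rows are proportional to a given $z$. It follows that $Hf$ has at least $d-2\lfloor d/3\rfloor=(d+4)/3$ non-zero coordinates.
\end{proof}

\section{Conclusion and future directions}

For the class of all unbiased bases, the constant in \eqref{eq:GJ} can be lowered to $(1-st/d)^{-1/2}$. Up to the error terms in Theorem A and Corollary \ref{cor:const}, neither this constant nor the range $st<d$ can be improved in any large dimension.

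The exponent $5/6$ comes from balancing the errors $s^2\sqrt d$ and $d/s$ of our two constructions, and we have no reason to think it optimal. The only obstruction we have found beyond $st\ge d$ is that of Proposition \ref{prop:three}, where one support has bounded size.

\begin{problem}
Is there a constant $s_0$ such that $\kappa_d(s,t)=1$ whenever $s_0\le s,t\le d$ and $st\ge d$?
\end{problem}

\end{document}
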